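# GENERALIZED MATRICES ALONG FRACTIONAL BROWNIAN CURVES AND A SHARP CAUCHY–LIPSCHITZ THEOREM FOR H ≤ 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $W$ be a fractional Brownian motion with Hurst index $H\le 1/2$. It is proved that, for almost every path of $W$, the equation $\dot x=b(t,x,W_t)$ has exactly one nonlinear Young solution through every point. The assumptions are that $b(t,x,\cdot)$ is bounded in $\mathcal C^{-\sigma}$ for some $\sigma<1/(2H)$ and is Lipschitz in $x$ in the norm of $\mathcal C^{-1/(2H)}$. The noise need not be additive or nondegenerate, and the exponent $1/(2H)$ cannot be increased. The endpoint case of the Catellier–Gubinelli theorem follows for $H\le1/2$.

The motivating field is the exposed point of a bounded Lipschitz set-valued mapping with convex compact images. The motion whose velocity is the point exposed by $q_0+W_t$ is almost surely unique if $H\le1/2$. For every $H>1/2$ uniqueness fails for some such mapping in $R^4$.

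*Keywords and phrases:* Lipschitz set-valued mappings, support function, generalized matrices, fractional Brownian motion, path-by-path uniqueness.

## 1. Mixed Derivatives along Random Curves

In [12], Proudnikov attached matrices to a Lipschitz set-valued mapping $G$ from $R^n$ to $R^m$ with nonempty convex compact images. His main example is the α-subdifferential of a Lipschitz function. Let
$$p(x,q)=\max_{v\in G(x)}(v,q),$$
and let $G^q(x)$ be the set of maximizers. When this set is a single point, it is the exposed point $p'_q(x,q)$. The generalized matrices of [12] are the averages
$$\delta^{-1}\int_0^\delta p''_{xq}(r_1(\tau),r_2(\tau))\,d\tau \tag{1}$$
along pairs of curves. They are meant to do for $G$ what the Jacobian matrix does for a single-valued mapping.

That construction uses a bound for $\|p''_{xq}\|$ by the Lipschitz constant of $G$, which does not hold in general. For a positive integer $\lambda$,
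$$p(x,q)=|q|\big(1+\lambda^{-2}\cos(\lambda\arg q+\lambda^2x)\big),\qquad x\in R,\ q\in R^2,$$
is the support function of a 1-Lipschitz mapping, and $\|p''_{xq}\|$ reaches $\lambda$. What remains true is that $p''_{xq}$ is a derivative in $q$ of the locally bounded function $p'_x$.

How irregular must the curve $r_2$ be for such a distribution to replace a bounded Jacobian matrix? The basic test is the Cauchy–Lipschitz theorem. We apply it to general vector fields.

Let $Q_v$ denote convolution in $q\in R^m$ with the Gaussian density of covariance $vI$. For $\sigma>0$, the space $\mathcal C^{-\sigma}=B^{-\sigma}_{\infty,\infty}$ consists of the tempered distributions with
$$\|g\|_{-\sigma}=\sup_{0<v\le1}v^{\sigma/2}\|Q_vg\|_\infty<\infty .$$
First derivatives of bounded functions belong to $\mathcal C^{-1}$. Let $W$ be a fractional Brownian motion in $R^m$ with Hurst index $H$ and $W_0=0$. Consider the equation
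$$\dot x=b(t,x,W_t),\qquad x\in R^n,\quad 0\le t\le1. \tag{2}$$
Here $b(t,x)=b(t,x,\cdot)$ is an $R^n$-valued distribution, weakly Borel in $t$, and for all $t,x,y$
$$\|b(t,x)\|_{-\sigma}\le L,\qquad \|b(t,x)-b(t,y)\|_{-\mu}\le L|x-y|. \tag{3}$$

Put $b_N=Q_{2^{-2HN}}b$. A *solution* of (2) is a curve on $[0,1]$ that is Hölder continuous with some exponent greater than $1/2$ and satisfies
$$x_t-x_s=\lim_{N\to\infty}\int_s^t b_N(\tau,x_\tau,W_\tau)\,d\tau\quad\text{for all }s,t.$$
For bounded continuous $b$ this is the usual notion. Under the assumptions of Theorem 1.1 below, the limit is the nonlinear Young integral of [3].

Most earlier results concern the additive case $b(t,x,q)=f(t,x+q)$, that is, the equation
$$dX_t=f(t,X_t)\,dt+dW_t,\qquad X=x+W. \tag{4}$$
Davie [5] proved uniqueness for almost every Brownian path when $f$ is bounded. Catellier and Gubinelli [3] treated $f\in B^\alpha_{\infty,\infty}$ under the strict inequality $\alpha>1-1/(2H)$; see [7] for time-dependent drifts and flows. Hess-Childs and Rowan [9] showed that, for Brownian noise, uniqueness can fail for time-dependent drifts of any negative regularity.

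Without the additive structure, the standard uniqueness theorem [3], [6] requires the time integral of $b(t,x,W_t)$ to be of class $C^\gamma_tC^{1+\beta}_x$ with $\gamma(1+\beta)>1$. Near $\gamma=1/2$ this is almost two derivatives in $x$. We show that a Lipschitz condition is enough, including at the critical exponent.

**Theorem 1.1.** *Let $0<H\le1/2$, and let (3) hold with $0<\sigma<1/(2H)$ and $0<\mu\le1/(2H)$. For almost every path of $W$ the following is true. For every $(s,x)\in[0,1]\times R^n$, equation (2) has exactly one solution $t\mapsto\phi_{s,t}(x)$ equal to $x$ at time $s$. It is the uniform limit of the corresponding solutions for $b_N$. The mappings $\phi_{s,t}$ form a flow of locally Hölder homeomorphisms of $R^n$.*

**Corollary 1.1.** *Let $0<H\le1/2$ and $f\in L^\infty([0,1];B^{1-1/(2H)}_{\infty,\infty})$. For almost every path of $W$, equation (4) has exactly one solution, in the above sense, from every initial point. This solution is adapted to $W$.*

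Indeed, $\nabla f(t,\cdot)$ is bounded in $\mathcal C^{-1/(2H)}$, and $f(t,\cdot)$ is bounded in $\mathcal C^{-\sigma}$ for $\sigma=1/(2H)-1/2$. For Brownian noise the corollary admits the space $B^0_{\infty,\infty}$. This space is larger than $L^\infty$ and lies in each of the spaces $\mathcal C^{-\rho}$ in which [9] gives counterexamples.

**Theorem 1.2.** *Let $0<H<1$, $\mu>1/(2H)$ and $n=m=2$. There is a bounded continuous field $b$, satisfying (3) for every $\sigma>0$, for which (2) almost surely has two different solutions starting from the origin at time $0$.*

We return to set-valued mappings. Bressan [1] studied the inclusion $\dot x\in G^{q(t)}(x)$ for generic continuous curves $q(\cdot)$. He also proposed a program with Brownian directions, which is described, with partial results, in [4]. For fractional Brownian directions the threshold is exactly $H=1/2$.

**Theorem 1.3.** *Let $m=n$, $q_0\in R^n$ and $q_t=q_0+W_t$. For a bounded Lipschitz mapping $G$ with nonempty convex compact images, consider absolutely continuous solutions of*
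$$\dot x\in G^{q_t}(x),\qquad 0\le t\le 1. \tag{5}$$

*(a) If $H\le1/2$, then almost surely (5) has exactly one solution through every point $(s,x)$. The velocity of every solution is an exposed point of $G(x_t)$ for almost every $t$. The solutions form a flow of locally Hölder homeomorphisms.*

*(b) If $H>1/2$, $n=4$ and $q_0\ne0$, then there is such a mapping $G$ for which (5) almost surely has two different solutions starting from the origin at time $0$.*

The main step is Lemma 2.3. We split off from $W$ a function of a reversible Markov process. The flow then acts by unitary operators, and its derivative can be estimated through integrals in which $x$ is frozen. No second derivative in $x$ enters the estimate.

Several tools are borrowed. Ornstein–Uhlenbeck representations of $W$ go back to [2]. Feynman–Kac bounds that ignore the antisymmetric part of a generator are standard for particle systems [10]. The John–Nirenberg inequality is applied to averaged fields in [11]. The comparison of a solution with a flow is van Kampen's argument, as used in [13]. The random construction of Section 5 is in the spirit of [9].

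## 2. Estimates for Regularized Flows

In Sections 2–4 we assume $H\le1/2$. We write $S_u=Q_{u^{2H}}$ for $0<u\le1$, and $B_R$ for the ball of radius $R$ centered at the origin. In this section, $c$ and $C$ are positive constants depending only on $n,m,H$.

Call a continuous adapted process $X$ in $R^m$ *admissible* if it has the following two properties.

* Conditionally on $\mathcal F_s$, it is Gaussian, with independent coordinates having the same nonrandom covariance.
* For $0\le s<t\le1$, the conditional variance of a coordinate of $X_t$ lies between $c(t-s)^{2H}$ and $C(t-s)^{2H}$.

By the Mandelbrot–Van Ness representation, $W$ is admissible.

**Lemma 2.1.** *Let $X$ be admissible. Let $g(t,q)$ be a bounded real Borel function with $\|S_ug(t,\cdot)\|_\infty\le\omega(u)$ for all $t,u$. For $0\le s<t\le1$ put $\Omega^2=(t-s)\int_0^{t-s}\omega(u)^2du$. Then*
$$E\Big[\exp\Big(\frac c\Omega\Big|\int_s^tg(\tau,X_\tau)\,d\tau\Big|\Big)\,\Big|\,\mathcal F_s\Big]\le2 .$$
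*In particular, the $L^k$ norm of the integral is at most $C_k\Omega$ for every $k<\infty$.*

**Proof.** Let $s<\tau<\tau'$, $d=\tau'-\tau$ and $u=\min(\tau-s,d)$. Let $\zeta$ be one coordinate of $\alpha X_\tau+\beta X_{\tau'}$, and let $\|\zeta\|_s$ be its conditional standard deviation given $\mathcal F_s$. This quantity does not increase with $s$. Therefore
$$\|\zeta\|_s\ge\|\zeta\|_\tau\ge c|\beta|d^H,\qquad \|\zeta\|_s\ge\|\zeta\|_{\tau-u}\ge c|\alpha|u^H-C|\beta|d^H .$$
It follows that $\|\zeta\|_s^2\ge\alpha^2(c_1u)^{2H}+\beta^2(c_1d)^{2H}$ with a constant $0<c_1\le1$.

Thus the conditional law of $(X_\tau,X_{\tau'})$ has a convolution factor that is a product of Gaussian laws with covariances $(c_1u)^{2H}I$ and $(c_1d)^{2H}I$. Hence
$$\big|E[g(\tau,X_\tau)g(\tau',X_{\tau'})\mid\mathcal F_s]\big|\le\big(\omega(c_1(\tau-s))+\omega(c_1d)\big)\,\omega(c_1d).$$
Put $A_t=\int_0^tg(\tau,X_\tau)d\tau$. Integration and the Cauchy–Schwarz inequality give $E[(A_t-A_s)^2\mid\mathcal F_s]\le C\Omega^2$. The same bound holds with $s$ replaced by any point of $[s,t]$.

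Choose a partition $(t_j)$ of $[s,t]$ so fine that the increments of $A$ are at most $\Omega$. The martingale $E[A_t-A_s\mid\mathcal F_{t_j}]$ differs from $A_{t_j}-A_s$ by at most $C\Omega$. So its initial value, its increments and its BMO norm are at most $C\Omega$. The John–Nirenberg inequality for martingales [8] gives the assertion. □

Let $U^0,U^1,\dots$ be independent stationary Ornstein–Uhlenbeck processes in $R^m$, where $U^j$ has covariance $e^{-2^j|t-s|}I$. Define
$$Z_t=c_0\sum_{j\ge0}2^{-jH}U^j_t\quad(H<1/2),\qquad Z_t=c_0U^0_t\quad(H=1/2).$$
The process $U=(U^j)$ is Markov, stationary and reversible. Denote its stationary law by $\pi$, and write $Z_t=z(U_t)$.

Given the past of $U$ up to time $s$, a coordinate of $Z_t$ has variance
$$c_0^2\sum_j2^{-2jH}\big(1-e^{-2^{j+1}(t-s)}\big),$$
where only $j=0$ occurs if $H=1/2$. This is comparable with $(t-s)^{2H}$. So the continuous version of $Z$ is admissible.

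**Lemma 2.2.** *If $c_0$ is small, then $W$ can be realized as $Z-Z_0+Y$, where $Y$ is continuous and independent of $U$. Let $0<h\le 1$, and let $F\ge0$ be a Borel functional of the restriction of a path to $[h,1]$. Then*
$$E\big[F(W)1_{\{|Z_0|\le\rho\}}\big]\le C\rho^mh^{-mH}\sup_wE\,F(Z+w), \tag{6}$$
*where $w$ ranges over nonrandom continuous curves.*

**Proof.** A coordinate of $W$ has stationary increments with spectral density $c_H|\lambda|^{-1-2H}$. The spectral density of a coordinate of $Z$ is a fixed multiple of
$$c_0^2\sum_j\frac{2^{j(1-2H)}}{4^j+\lambda^2}\le Cc_0^2|\lambda|^{-1-2H}.$$
To see the inequality, split the sum at $2^j=|\lambda|$. For small $c_0$ the difference of the two densities is nonnegative. It defines a continuous Gaussian process $Y$ with stationary increments and $Y_0=0$.

Condition on $Y$ and $(U_t)_{t\ge h}$. By reversibility, $Z_0$ then has a Gaussian density bounded by $Ch^{-mH}$. So the left side of (6) is at most
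$$Ch^{-mH}\int_{|\zeta|\le\rho}E\,F(Z-\zeta+Y)\,d\zeta .$$
It remains to condition on $Y$. □

**Lemma 2.3.** *Let $a(t,x,q)$ be a Borel vector field that is uniformly Lipschitz in $x$ and has bounded $q$-derivatives of all orders. Suppose that*
$$|a|\le M,\qquad\|S_u(a(t,x,\cdot)-a(t,y,\cdot))\|_\infty\le\omega(u)|x-y|,\qquad\Lambda^2=\int_0^1\omega(u)^2du .$$
*Let $w$ be a nonrandom continuous curve, and let $\psi_{s,t}$ be the flow of $\dot x=a(t,x,Z_t+w_t)$. Then, for $k\ge1$ and $s,t\in[0,1]$,*
$$E\int_{B_R}\|D\psi_{s,t}(x)\|^kdx\le C_k(R+M)^n\exp\big(C|t-s|(1+k^2\Lambda^2)\big). \tag{7}$$

**Proof.** Replacing $a(t,x,q)$ by $a(t,x,q+w_t)$, we may take $w=0$. Since $Z$ is reversible, we may take $s<t$. We may also assume that $a$ has bounded derivatives of all orders in $(x,q)$. Indeed, mollification in $x$ preserves the hypotheses, and (7) passes to the limit by weak lower semicontinuity and Fatou's lemma.

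*Step 1. A frozen potential.* Let $g(q)$ be bounded and continuous, with $\int_0^1\|S_ug\|_\infty^2du\le\Gamma^2$. On $L^2(\pi)$ define
$$T^g_\delta f(\xi)=E\Big[\exp\Big(\int_0^\delta g(Z_\tau)d\tau\Big)f(U_\delta)\,\Big|\,U_0=\xi\Big].$$
These operators form a semigroup, and reversibility makes them self-adjoint.

By Lemma 2.1, $T^g_\delta1\le2$ for $\delta\le\delta_0=c/(1+\Gamma^2)$. The kernel is positive and symmetric, so the Schur test gives $\|T^g_\delta\|\le2$ for these $\delta$. With $l=\lfloor\delta_0/\delta\rfloor$, self-adjointness gives $\|T^g_\delta\|^l=\|T^g_{l\delta}\|\le2$. Consequently,
$$\|T^g_\delta\|\le\exp\big(C\delta(1+\Gamma^2)\big),\qquad0<\delta\le\delta_0. \tag{8}$$

*Step 2. The flow of directions.* Let $\mathcal E=R^n\times S^{n-1}$ with the product measure, using counting measure on $S^0$. A diffeomorphism $\psi$ of $R^n$ lifts to
$$\hat\psi(x,e)=\Big(\psi(x),\frac{D\psi(x)e}{|D\psi(x)e|}\Big).$$
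For an invertible matrix $P$, the mapping $e\mapsto Pe/|Pe|$ of the sphere has Jacobian $|\det P|\,|Pe|^{-n}$. Hence $\hat\psi$ has Jacobian $J_\psi=(\det D\psi)^2|D\psi\,e|^{-n}$.

For $y=(x,e)$ put
$$g(\tau,y,q)=(k+n/2)\,(D_xa\,e,e)-\operatorname{tr}D_xa,$$
where $D_xa$ is taken at $(\tau,x,q)$. The variational equation and Liouville's formula give
$$|D\psi_{s,t}(x)e|^k=J_{\psi_{s,t}}(y)^{1/2}\exp\int_s^tg\big(\tau,\hat\psi_{s,\tau}(y),Z_\tau\big)d\tau. \tag{9}$$
Also, $\|S_ug(\tau,y,\cdot)\|_\infty\le Ck\,\omega(u)$.

*Step 3. Splitting.* Divide $[s,t]$ by points $t_0<\dots<t_l$ into intervals of length $\delta$. Let $g_i(y,q)$ be the average of $g(\tau,y,q)$ over $[t_i,t_{i+1}]$. Let $\psi_i^q$ be the flow over this interval of $\dot x=a(\tau,x,q)$, with $q$ held constant. On $L^2(dy\otimes\pi)$ define
$$(T_if)(y,\cdot)=T_\delta^{g_i(y,\cdot)}f(y,\cdot),\qquad (O_if)(y,\xi)=J_{\psi_i^{z(\xi)}}(y)^{1/2}f\big(\hat\psi_i^{z(\xi)}(y),\xi\big).$$
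The operators $O_i$ are unitary by the change of variables formula. For small $\delta$, (8) gives $\|T_i\|\le\exp(C\delta(1+k^2\Lambda^2))$.

Put $y_0=y$ and $y_{i+1}=\hat\psi_i^{Z_{t_{i+1}}}(y_i)$. Let $J^{(l)}$ be the Jacobian of $y\mapsto y_l$, and write $\mathcal E_R=B_R\times S^{n-1}$. If $y\in\mathcal E_R$, then $y_l\in\mathcal E_{R+M}$. So the Markov property gives
$$E\int_{\mathcal E_R}J^{(l)}(y)^{1/2}\exp\Big(\sum_i\int_{t_i}^{t_{i+1}}g_i(y_i,Z_\tau)d\tau\Big)dy
=\big\langle1_{\mathcal E_R},\,T_0O_0\cdots T_{l-1}O_{l-1}1_{\mathcal E_{R+M}}\big\rangle .$$
The right side is at most $C(R+M)^n\exp(C(t-s)(1+k^2\Lambda^2))$.

Let $\delta\to0$. The path $Z$ is continuous and the derivatives of $a$ are bounded. Therefore the integrand on the left converges boundedly to the right side of (9). Since $\|P\|^k\le C_k\int_{S^{n-1}}|Pe|^kde$, we obtain (7). □

## 3. Uniqueness at the Critical Exponent

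Here we prove Theorem 1.1. Constants may now also depend on $L$, $\sigma$ and the auxiliary exponents. Put
$$\kappa=\min\{H,(1/2-\sigma H)/3\},\qquad\gamma=1/2+\kappa .$$
By (3),
$$\|S_ub(t,x)\|_\infty\le Lu^{3\kappa-1/2},\qquad\|S_u(b(t,x)-b(t,y))\|_\infty\le L|x-y|u^{-1/2}. \tag{10}$$
Let $\phi^N_{s,t}$ be the flow of $\dot x=b_N(t,x,W_t)$, and let
$$V^N_{s,t}(x)=\int_s^tb_N(\tau,x,W_\tau)\,d\tau .$$

**Lemma 3.1.** *Almost surely, for every $\eta\in(0,1)$ there is $K<\infty$ with the following property. For all $R\ge1$, $x,y\in B_R$, $s,t\in[0,1]$ and $N'\ge N$,*
$$|V^N_{s,t}(x)|\le KR^{\eta/2}|t-s|^\gamma, \tag{11}$$
$$|V^N_{s,t}(x)-V^N_{s,t}(y)|\le KR^{\eta/2}|t-s|^{1/2}|x-y|^{1-\eta}, \tag{12}$$
$$|V^{N'}_{s,t}(x)-V^N_{s,t}(x)|\le KR^{\eta/2}2^{-N\kappa/2}. \tag{13}$$

**Proof.** It suffices to treat a sequence of values of $\eta$ tending to zero. Put $D_0=b_0$ and $D_N=b_N-b_{N-1}$. From (10) and the inequality $\|\partial_vQ_vg\|_\infty\le Cv^{-1}\|Q_{v/2}g\|_\infty$ we get
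$$\|S_uD_N(t,x)\|_\infty\le Cu^{3\kappa-1/2}\min(1,2^{-N}/u)^{2H}\le C2^{-N\kappa}u^{2\kappa-1/2}.$$
For the difference $D_N(t,x)-D_N(t,y)$, take the geometric mean of this bound and the second bound in (10), with weights $1-\vartheta$ and $\vartheta$, where $0<\vartheta<1$.

Let $X^N_{s,t}(x)=\int_s^tD_N(\tau,x,W_\tau)d\tau$. Lemma 2.1 gives, for every $k$,
$$\|X^N_{s,t}(x)\|_{L^k}\le C_k2^{-N\kappa}|t-s|^{1/2+2\kappa},$$
$$\|X^N_{s,t}(x)-X^N_{s,t}(y)\|_{L^k}\le C_k2^{-N\kappa(1-\vartheta)}|t-s|^{1/2+2\kappa(1-\vartheta)}|x-y|^\vartheta .$$

Apply Kolmogorov's continuity criterion, first in $x$ and then in time, on the ball of radius $n+1$ about a point $z\in\mathbb Z^n$. Taking $\vartheta=1/4$ and $\vartheta=1-\eta/2$ respectively, we obtain
$$\Big\|\sup\frac{|X^N_{s,t}(x)|}{|t-s|^\gamma}\Big\|_{L^k}\le C_k2^{-3N\kappa/4},\qquad
\Big\|\sup\frac{|X^N_{s,t}(x)-X^N_{s,t}(y)|}{|t-s|^{1/2}|x-y|^{1-\eta}}\Big\|_{L^k}\le C_k2^{-N\kappa\eta/2}.$$
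Multiply the first supremum by $2^{N\kappa/2}$, add the second, and sum over $N$. The result $K_z$ has moments bounded uniformly in $z$. Hence $\sum_z(1+|z|)^{-k\eta/2}K_z^k<\infty$ almost surely if $k\eta>2n$.

This proves (11), (13), and (12) for $|x-y|\le1$. For $|x-y|>1$, (12) follows from (11). □

Put $h=h_N=2^{-N\kappa/4}$ and $\varepsilon=\kappa/12$. Let $\Pi_N=\{h,2h,\dots\}\cap[0,1]$.

**Lemma 3.2.** *There is a nonrandom $\ell>0$ such that almost surely, for every $R$ and all sufficiently large $N$,*
$$|\phi^N_{s,t}(x)-\phi^N_{s,t}(y)|\le h^{-\varepsilon}|x-y|^{1-\varepsilon} \tag{14}$$
*whenever $x,y\in B_R$, $s,t\in\Pi_N$ and $|t-s|\le2\ell$.*

**Proof.** Lemma 2.3 applies to $b_N$ with $M=L2^{N/2}$ and $\omega(u)=L\max(u,2^{-N})^{-1/2}$. Thus
$$\Lambda^2=L^2(1+N\log2).$$
This linear growth in $N$ is what permits the critical exponent.

Let $k>n/\varepsilon$. By Morrey's inequality, the best constant in (14) is at most $C_{k,R}\|D\phi^N_{s,t}\|_{L^k(B_R)}$. There are at most $h^{-2}$ pairs $s,t$, and the corresponding flows depend only on the path over $[h,1]$. By (6), (7) and Markov's inequality, the probability that $|Z_0|\le\rho$ and (14) fails is at most
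$$C_{k,R,\rho}\,h^{\varepsilon k-2-m}\,2^{nN/2}\exp(C_1\ell k^2N),\qquad N\ge1.$$
Here $C_1$ depends only on $n,m,H,L$.

Fix $k$ so large that $\kappa(\varepsilon k-2-m)/4\ge n/2+2$. Then fix $\ell$ with $C_1\ell k^2\le\log2$. The probability is at most $C_{k,R,\rho}2^{-N}$. Apply the Borel–Cantelli lemma for all integers $R$ and $\rho$. □

**Proof of Theorem 1.1.** Fix a path for which both lemmas hold. The rest of the argument is deterministic. By (13), the limit $V=\lim V^N$ exists.

*Step 1. Integrals along curves.* Let a curve $x$ in $B_R$ have Hölder exponent $\gamma'>1/2$ and Hölder constant $A$ between the times $s$ and $t$. Choose $\eta$ so that $\nu=1/2+\gamma'(1-\eta)>1$.

Form the sums $\sum_iV^N_{t_i,t_{i+1}}(x_{t_i})$ over the division from $s$ to $t$ into $2^j$ equal parts. By (12), consecutive sums differ by at most $2^{j(1-\nu)}KR^{\eta/2}A^{1-\eta}|t-s|^\nu$. Summing over $j$, we get
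$$\Big|\int_s^tb_N(\tau,x_\tau,W_\tau)d\tau-V^N_{s,t}(x_s)\Big|\le CKR^{\eta/2}A^{1-\eta}|t-s|^\nu, \tag{15}$$
uniformly in $N$.

Apply (15) on the intervals of a fine partition. Together with (13), this shows that the integral converges as $N\to\infty$, and that its limit is the limit of the Riemann sums of $V$. Together with (12), it shows that the limit is unchanged if $x$ is replaced by curves $x^N$ that converge to $x$ uniformly and have bounded Hölder constants.

*Step 2. A priori bounds and existence.* Let $x$ be a solution of (2) or a trajectory of some $\phi^N$. By (11) and (15), it is $\gamma$-Hölder. So we may take $\gamma'=\gamma$ and $\eta=\kappa/2$, and then $\nu\ge1+\kappa/2$.

On an interval where $x$ stays in $B_R$, its best Hölder constant satisfies
$$A\le CKR^{\eta/2}(1+A^{1-\eta}).$$
Hence $A\le K'R^{1/2}$, where $K'$ does not depend on $R$, $N$ or the curve. For large $R$, every such curve that meets $B_{R/2}$ therefore stays in $B_R$.

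By the Arzelà–Ascoli theorem and Step 1, the trajectories of $\phi^N$ through a given point form a relatively compact sequence, and all its limit points are solutions.

*Step 3. Comparison with the regularized flow.* Fix a large $R$. Below, $K$ denotes constants depending on the path and on $R$. Let $x$ be a solution lying in $B_R$. By (13) and (15), for $|t-s|=h$,
$$|x_t-\phi^N_{s,t}(x_s)|\le K\big(h^{1+\kappa/2}+2^{-N\kappa/2}\big)\le Kh^{1+\kappa/2}.$$
Let $s,t\in\Pi_N$ with $|t-s|\le2\ell$. Let $s_i$ be the successive points of $\Pi_N$ leading from $s$ to $t$. Then
$$x_t-\phi^N_{s,t}(x_s)=\sum_i\Big[\phi^N_{s_{i+1},t}(x_{s_{i+1}})-\phi^N_{s_{i+1},t}\big(\phi^N_{s_i,s_{i+1}}(x_{s_i})\big)\Big].$$
All arguments lie in $B_{2R}$. For large $N$, (14) gives
$$|x_t-\phi^N_{s,t}(x_s)|\le Kh^{-1-\varepsilon+(1+\kappa/2)(1-\varepsilon)}\le Kh^{\kappa/4}. \tag{16}$$

Now let $x,y$ be two solutions in $B_R$, and let $s,t\in[0,1]$ satisfy $|t-s|\le\ell$. Suppose that $N$ is large and $|x_s-y_s|\le h_N$. Choose $s',t'\in\Pi_N$ within distance $h$ of $s,t$. Then $|x_{s'}-y_{s'}|\le Kh^{1/2}$. By (14) and (16),
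$$|x_t-y_t|\le K\big(h^{1/2}+h^{\kappa/4}+h^{-\varepsilon+(1-\varepsilon)/2}\big)\le Kh^{\kappa/4}.$$
Since $h_N$ decreases geometrically to zero, it follows that
$$|x_t-y_t|\le K|x_s-y_s|^{\kappa/4}\qquad\text{for }|t-s|\le\ell .$$

Finitely many applications give uniqueness and local Hölder dependence on the initial point, in both directions of time. Uniqueness implies the flow identity and the convergence of the whole sequence of regularized trajectories. The theorem is proved. □

## 4. Generalized Matrices and Exposed Points

Let $G$ be a bounded Lipschitz mapping from $R^n$ to $R^m$ with nonempty convex compact images, and let $q_t=q_0+W_t$. The field $p'_q$ may be discontinuous. To identify the solutions of (5), we need one exceptional set of paths that serves all Lipschitz curves.

**Lemma 4.1.** *Let $H\le1/2$. Almost surely, for every Lipschitz curve $x$, the set $G^{q_t}(x_t)$ is a single point for almost every $t\in[0,1]$.*

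**Proof.** For $0<\epsilon\le1$ put $d_\epsilon=(Q_{\epsilon^2}p-p)/\epsilon$. If $\xi$ is a standard Gaussian vector, then
$$d_\epsilon(x,q)\ge E\max_{v\in G^q(x)}(v,\xi)\ge(2\pi)^{-1/2}\operatorname{diam}G^q(x).$$
Also,
$$|d_\epsilon(x,q)-d_\epsilon(y,q)|\le C(1+|q|)|x-y|/\epsilon .$$
Since $p'_q$ is bounded, we have $d_\epsilon\le C$ and $\|\partial_vQ_vp\|_\infty\le Cv^{-1/2}$. Therefore
$$\|S_ud_\epsilon(x,\cdot)\|_\infty\le C\min(1,\epsilon u^{-H})\le C\epsilon^{1/2}u^{-1/4}.$$

Take $\delta=2^{-j}$ and $\epsilon=\delta^{3/4}$. On an interval of length $\delta$, Lemma 2.1 applies with $\Omega=C\delta^{9/8}$. By the Borel–Cantelli lemma, almost surely for all large $j$,
$$\int_Id_\epsilon(y,q_t)\,dt\le\delta^{17/16}$$
for every dyadic interval $I$ of length $\delta$ and every $y\in\delta\mathbb Z^n\cap B_{1/\delta}$.

On each such interval, a Lipschitz curve stays within $O(\delta)$ of one lattice point. Hence
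$$\int_0^1\operatorname{diam}G^{q_t}(x_t)\,dt=O(\delta^{1/16}+\delta/\epsilon),$$
and the right side tends to zero. □

Let $\chi(q)$ be smooth, compactly supported and equal to $1$ on a large open ball. Put
$$b(x,q)=(\chi p)'_q(x,q_0+q).$$
This field is bounded and is Lipschitz in $x$ in the norm of $\mathcal C^{-1}$.

Suppose that $q_t$ stays in the ball. The subdifferential of a convex function is continuous at its points of differentiability. So Lemma 4.1 and dominated convergence give
$$\lim_{N\to\infty}\int_s^tb_N(x_\tau,W_\tau)\,d\tau=\int_s^tp'_q(x_\tau,q_\tau)\,d\tau \tag{17}$$
for every Lipschitz curve $x$. Countably many choices of $\chi$ cover almost all paths.

**Proof of Theorem 1.3(a).** The field $b$ satisfies (3) with $\sigma=1/2$ and $\mu=1\le1/(2H)$. Solutions of (2) and of (5) are Lipschitz, because $b$ and $G$ are bounded. By Lemma 4.1 and (17), the two sets of solutions coincide and their velocities are exposed points. Now apply Theorem 1.1. □

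For $H<1/2$ the same estimates give a meaning to the matrices (1).

**Theorem 4.1.** *Let $H<1/2$ and $1<k<\infty$.*

*(a) Fix a Lipschitz curve $r$ in $R^n$ and $0<\delta\le1$. Almost surely the mapping*
$$\bar v(x)=\delta^{-1}\int_0^\delta p'_q(x+r(\tau),q_\tau)\,d\tau$$
*belongs to the Sobolev space $W^{1,k}_{loc}$. Thus the matrix (1) along $(x+r,q)$, understood as the distributional derivative $D\bar v$, is a function of class $L^k_{loc}$.*

*(b) Let $m=n$ and fix $s,t\in(0,1]$. Almost surely the flow map $\phi_{s,t}$ of (5) belongs to $W^{1,k}_{loc}$.*

**Proof.** For the field $b$ above,
$$\|S_u(b_N(x,\cdot)-b_N(y,\cdot))\|_\infty\le Cu^{-H}|x-y|,$$
and $u^{-H}$ is square integrable on $(0,1)$.

(a) Let $\bar v_N$ be the corresponding averages of $b_N$. Lemma 2.1 gives
$$\|\bar v_N(x)-\bar v_N(y)\|_{L^k}\le C_k\delta^{-H}|x-y| .$$
Hence $E\int_{B_R}\|D\bar v_N\|^k$ is bounded in $N$. By Fatou's lemma, almost every path has a subsequence bounded in $W^{1,k}(B_R)$. Its limit is $\bar v$ by (17).

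(b) The constants $M$ and $\Lambda$ in (7) do not depend on $N$. Use (6) with $h=\min(s,t)$, and argue in the same way with $\phi^N_{s,t}\to\phi_{s,t}$. □

## 5. Sharpness of the Exponents

**Proof of Theorem 1.2.** Choose $\alpha$ with $1/(2\mu)<\alpha<H$, and an integer $A\ge3$ with $A(\alpha\mu-1/2)\ge12$. For $k\ge1$ put
$$I_k=[2^{-k},2^{1-k}],\qquad\tau_k=2^{-Ak},\qquad\lambda_k=\tau_k^{-\alpha},\qquad\rho_k=2^{-k^2}.$$
Divide $I_k$ into $n_k=2^{(A-1)k}$ intervals of length $\tau_k$. Fix a smooth function with values in $[0,1]$, support in $(0,1)$ and integral $1/2$. Let $\chi_{kj}$ be its copy on the $j$-th interval, obtained by an affine change of time. Let $i=i(k)\in\{1,2\}$ have the parity of $k$, and let $i'$ be the other index.

Take independent random parameters: $\nu_k$ uniform on $[1,2]$, and $\varphi_k,\varphi_{kj}$ uniform on $[0,2\pi]$. For $t\in I_k$ and $x,\theta\in R^2$ define
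$$b(t,x,\theta)=\rho_k\lambda_k^\mu\cos\Big(\frac{\nu_kx_{i'}}{\rho_k}+\varphi_k\Big)\sum_j\chi_{kj}(t)\cos(\lambda_k\theta_i+\varphi_{kj})\,e_i, \tag{18}$$
and put $b=0$ at $t=0$. The field is bounded and continuous, since $\rho_k\lambda_k^\mu\to0$. It satisfies (3), since $\|\lambda^\mu\cos(\lambda\theta_i+\varphi)\|_{-\mu}\le C_\mu$.

Fix a curve $\theta(t)$ with Hölder exponent greater than $\alpha$. We show that, for almost all parameters, the equation $\dot x=b(t,x,\theta(t))$ has two different solutions from the origin on arbitrarily short intervals. The probabilities below refer to the parameters.

Put
$$\xi_k=\lambda_k^\mu\sum_j\int\chi_{kj}(t)\cos(\lambda_k\theta_i(t)+\varphi_{kj})\,dt .$$
The oscillation of $\lambda_k\theta$ on intervals of length $\tau_k$ tends to zero. So, for large $k$,
$$\xi_k=\lambda_k^\mu\tau_k\sum_ja_j\cos(\varphi_{kj}+\beta_j),$$
with nonrandom $\beta_j$ and $a_j\in[1/4,1/2]$. By the Berry–Esseen theorem, outside an event of probability $C2^{-k}$,
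$$|\xi_k|\ge\lambda_k^\mu\tau_k2^{-k}\sqrt{n_k}\ge2^{10k}. \tag{19}$$

Start two solutions at the right end of $I_l$, from the points $0$ and $\rho_le_{i(l)}$. For $k\le l$, let $d_k$ be the difference of their coordinates with index $i(k)$ at the right end of $I_k$. Then $d_l=\rho_l$, and we put $d_{l+1}=0$. The coordinate $x_{i'}$ is constant on $I_k$. Therefore, for $k<l$,
$$d_k=d_{k+2}-2\rho_k\xi_k\sin\Big(\frac{\nu_kd_{k+1}}{2\rho_k}\Big)\sin(\varphi_k+\beta). \tag{20}$$
Here $\beta$ does not depend on $\varphi_k$, and $d_{k+1},d_{k+2}$ depend only on parameters with index greater than $k$.

For all $z\ne0$ and all real $y$,
$$\Pr\{|\sin\nu_kz|\le\epsilon\min(1,|z|)\}\le C\epsilon,\qquad \Pr\{|y+\sin(\varphi_k+\beta)|\le\epsilon\}\le C\sqrt\epsilon .$$
Suppose that $|d_{k+1}|\ge\rho_{k+1}$. Use (19), and use these two bounds with $\epsilon=2^{-k}$ and $\epsilon=2^{-2k}$ respectively. With conditional probability at least $1-C2^{-k}$, (20) gives
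$$|d_k|\ge2^{7k}\rho_{k+1}\ge\rho_k .$$
By induction, $|d_k|\ge\rho_k$ with probability at least $1-C2^{-k}$, for all large $k$ and uniformly in $l>k$. With at least the same probability, this holds for infinitely many $l$.

In that case the Arzelà–Ascoli theorem gives two solutions that start from the origin at time $0$ and differ at time $2^{1-k}$. Almost surely this occurs for infinitely many $k$, which proves the claim.

Almost every path of $W$ is such a curve $\theta$. By Fubini's theorem, one choice of the parameters works for almost every path. □

**Proof of Theorem 1.3(b).** Since $H>1/2$, we may take $\mu=1$ above. For $t\in I_k$ and $|\theta|\le1$ put
$$P(t,x,\theta)=\rho_k\sum_j\chi_{kj}(t)\Big[\frac{\lambda_k^2\theta_i^2}{2}+\cos\Big(\frac{\nu_kx_{i'}}{\rho_k}+\varphi_k\Big)\sin(\lambda_k\theta_i+\varphi_{kj})\Big].$$
Put $P=0$ for $t\notin(0,1)$. The function $P$ is convex in $\theta$. Since $\rho_k\lambda_k^2/\tau_k\to0$, it is bounded and Lipschitz in all variables. Let $M$ be a bound for $|\nabla_\theta P|$, and define
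$$P^*(t,x,v)=\max_{|\theta|\le1}\big((v,\theta)-P(t,x,\theta)\big).$$
On $R^4$, with coordinates $(t,x_1,x_2,z)$, put
$$G(t,x,z)=\operatorname{co}\{(1,v,-P^*(t,x,v))\mid v\in R^2,\ |v|\le M\}.$$
This mapping is bounded and Lipschitz, with convex compact images.

Let $q=(q^1,q^2,q^3,q^4)$ with $q^4>0$, and suppose that $\theta=(q^2,q^3)/q^4$ satisfies $|\theta|<1$. Then $(v,\theta)-P^*(t,x,v)\le P(t,x,\theta)$, with equality exactly when $v=\nabla_\theta P$. So $G^q$ is a single point, and its first three coordinates are $(1,\nabla_\theta P)$.

After a rotation we may assume that $q_0=(0,0,0,|q_0|)$. Up to a positive time, $q_t$ satisfies the conditions just stated, and the corresponding curve $\theta(t)$ is Hölder with exponent greater than $\alpha$. On this interval, (5) reduces to
$$\dot x=\nabla_\theta P(t,x,\theta(t)),$$
together with a quadrature for $z$.

On $I_k$ this field is (18) plus a multiple of $e_i$ that does not depend on $x$. Thus (20) is unchanged. The preceding proof gives one choice of the parameters for which local uniqueness fails almost surely. The local solutions extend to $[0,1]$, because the right side of (5) is bounded and upper semicontinuous with nonempty convex compact images. The theorem is proved. □

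**Remark 5.1.** For $H>1/2$ the spectral density of $W$ decays faster than that of an Ornstein–Uhlenbeck process, so Lemma 2.2 is not available. Whether Theorem 1.1 remains true for $H>1/2$ and $\mu\le1/(2H)$ is not decided here.

## References

[1] A. Bressan, Extremal solutions of differential inclusions via Baire category: a dual approach, J. Differential Equations 255 (2013), 2392-2399.

[2] P. Carmona and L. Coutin, Fractional Brownian motion and the Markov property, Electron. Comm. Probab. 3 (1998), 95-107.

[3] R. Catellier and M. Gubinelli, Averaging along irregular curves and regularisation of ODEs, Stochastic Process. Appl. 126 (2016), 2323-2366.

[4] G. Colombo and V. V. Goncharov, Brownian motion and exposed solutions of differential inclusions, NoDEA Nonlinear Differential Equations Appl. 20 (2013), 323-343.

[5] A. M. Davie, Uniqueness of solutions of stochastic differential equations, Int. Math. Res. Not. (2007), rnm124.

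[6] L. Galeati, Nonlinear Young differential equations: a review, J. Dynam. Differential Equations 35 (2023), 985-1046.

[7] L. Galeati and M. Gerencsér, Solution theory of fractional SDEs in complete subcritical regimes, Forum Math. Sigma 13 (2025).

[8] A. M. Garsia, Martingale Inequalities: Seminar Notes on Recent Progress, Benjamin, 1973.

[9] E. Hess-Childs and K. Rowan, Sharp pathwise nonuniqueness for additive SDEs, arXiv:2604.23883 (2026).

[10] C. Kipnis and C. Landim, Scaling Limits of Interacting Particle Systems, Springer, 1999.

[11] K. Lê, Quantitative John–Nirenberg inequality for stochastic processes of bounded mean oscillation, preprint (2022).

[12] I. M. Proudnikov, Generalized matrices for Lipschitz functions, J. Math. Sci. Adv. Appl. 4(2) (2010), 227-244.

[13] A. V. Shaposhnikov, Some remarks on Davie's uniqueness theorem, arXiv:1401.5455; correction, arXiv:1703.06598.
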